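\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\let\set\mathbb

\begin{document}

\begin{frontmatter}

\title{Five Rank Bounds from the Meta Flip Graph, Proved by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Kauers and Wood improved the rank bounds for 28 matrix formats by computer
  search. We give a short proof, valid over every coefficient ring, for the five
  formats in which one dimension is~2. The other 23 bounds are not proved here.
  For $(2,6,8)$, we also lower the bound from 75 to 74 when 2 is invertible.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The \emph{rank} of the format $(n,m,p)$ is the least number of multiplications
in a bilinear scheme for the product of an $n\times m$ matrix and an $m\times p$
matrix. It does not change when the three dimensions are permuted \citep{HM73}.
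Soon after \cite{St69} found a scheme of rank~7 for $(2,2,2)$, \cite{HK71}
treated the formats with one dimension equal to~2. For $3\leq m\leq p$, their
bound for $(2,m,p)$ is $\lceil(3mp+p)/2\rceil$.

Computer searches have shown that this bound is not always sharp. \cite{KM25}
reached 56 for $(2,6,6)$ using flip graphs, and \cite{No25} reached 47 for
$(2,5,6)$ using AlphaEvolve. \cite{KW25} connected the flip graphs of different
formats and obtained a table of 28 improved bounds. Five of them concern formats
$(2,m,p)$, and each of these is one below the Hopcroft--Kerr bound. The searches
have since been continued, notably by \cite{Pe26}, and the records are collected
by \cite{fmm}.

The only proofs of these five bounds that we know are lists of coefficients.
To check such a list, one verifies $(2mp)^2$ cubic equations, for example 9604
equations for $(2,7,7)$. Here we derive all five bounds from one four-term identity.

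\begin{theorem}
  Over every coefficient ring, the formats
  \[
    (2,5,7),\quad (2,5,8),\quad (2,6,7),\quad (2,6,8),\quad (2,7,7)
  \]
  have rank at most $55$, $63$, $66$, $75$, $76$, respectively.
  If $2$ is invertible, the rank of $(2,6,8)$ is at most~$74$.
\end{theorem}

This is only a part of the result of Kauers and Wood. We do not have a simpler
proof for the 23 entries of their table in which all dimensions are at least~3.
The five entries above are obtained in full, and the proof uses no scheme found
by a computer.

We start from the idea of \cite{HK71}: compute certain inner products in one of
three ways, and then get two further entries of the result for three
multiplications. Lemma~\ref{lem:join} is a restatement of this idea. For related
symmetric presentations of Strassen's algorithm, see \cite{GM17} and \cite{IL17}.
What we add is Lemma~\ref{lem:link}. If their step is applied three times between
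two copies of Strassen's algorithm, then it has already computed six of the
seven products of a third copy.

\section{Linking Copies of Strassen's Algorithm}\label{sec:2}

We put the dimension 2 in the middle. Let $A$ be an $m\times2$ matrix and $B$ a
$2\times p$ matrix, with entries that need not commute. For $u\in\set Z^m$ and
$w\in\set Z^p$, write
\[
  [u,w]=u^\top ABw.
\]
An expression is \emph{known} if it is an integer linear combination of the
products computed so far, and $x\equiv y$ means that $x-y$ is known. We have to
make every $[u,w]$ known. By bilinearity, it is enough to do so for generators.
The standard bases of $\set Z^m$ and $\set Z^p$ are denoted by $e_1,\dots,e_m$
and $f_1,\dots,f_p$.

Define linear forms $a_i(u)$ in the entries of $A$ and $b_i(w)$ in the entries
of $B$, for $i\in\set Z_3$, by
\[
  u^\top A=(a_0,a_1),\qquad Bw=(b_1,-b_0)^\top,\qquad
  a_0+a_1+a_2=b_0+b_1+b_2=0.
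\]
Then
\[
  [u,w]=a_0b_1-a_1b_0=a_1b_2-a_2b_1=a_2b_0-a_0b_2.
\]
A \emph{point} is a pair $(u,w)$ together with a \emph{color} $k\in\set Z_3$.
To \emph{place} it means to compute the two products $a_ib_j$ and $a_jb_i$, where
$i,j$ are the other two colors. This makes $[u,w]$ known. Replacing $u$ by $-u$
or $w$ by $-w$ only changes the signs of the two products.

\begin{lemma}\label{lem:join}
  Suppose that $(u,w)$, $(u',w')$ and $(u+u',w+w')$ have been placed with three
  different colors. Then one more multiplication makes $[u,w']$ and $[u',w]$ known.
\end{lemma}

\begin{proof}
  Let the colors be $i,j,k$, in this order, and use primes for the linear forms
  of $(u',w')$. Since $a_i+a_j+a_k=0$ and $b'_i+b'_j+b'_k=0$, we have
  \[
    a_ib'_j-a_jb'_i
    =(a'_i-a_j)(b'_i-b_j)+a_kb_j+a'_ib'_k+(a_i+a'_i)(b_j+b'_j).
  \]
  The left side is $\pm[u,w']$. Only the first product on the right is new, as
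  the others belong to the three placed points. Finally,
  $[u',w]=[u+u',w+w']-[u,w]-[u',w']-[u,w']$.
\end{proof}

We use the lemma in two ways. First, two placed points $(u,w)$ and $(u',w')$ of
different colors can be \emph{joined}: place their sum with the third color and
apply the lemma. \emph{A join costs three multiplications and yields $[u,w']$ and
$[u',w]$.}

Second, take three points $P^i=(u^i,w^i)$, $i\in\set Z_3$, with sum zero, and give
$P^i$ the color $i+s$ for some \emph{shift} $s\in\set Z_3$. Placing them and
applying the lemma makes all $[u^i,w^j]$ known. This is Strassen's algorithm, and
we call it a \emph{block}. \emph{A block costs seven multiplications.}

We will have several blocks. Block $k$ consists of the points
$P_k^i=(u_k^i,w_k^i)$. We write $U_k$ and $W_k$ for the groups generated by the
$u_k^i$ and by the $w_k^i$. Any two of the three vectors suffice as generators. Put
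\[
  t_{kl}=[u_k^0,w_l^1].
\]

\begin{lemma}\label{lem:link}
  Let $k$ and $l$ be blocks with different shifts. With nine multiplications we
  can achieve
  \begin{equation}\label{eq:link}
    \bigl([u_k^i,w_l^j]\bigr)_{i,j=0}^2\equiv
    \begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}t_{kl},
  \end{equation}
  together with the same relation for $k$ and $l$ exchanged. With a tenth
  multiplication we can also achieve $t_{kl}+t_{lk}\equiv0$.
\end{lemma}

\begin{proof}
  Join $P_k^i$ with $P_l^i$ for $i=0,1,2$. This makes the diagonal of the left
  side of \eqref{eq:link} known. All its row and column sums are zero, so
  \eqref{eq:link} follows. The same holds for $k$ and $l$ exchanged.

  The joins have placed the three points $P_k^i+P_l^i$, whose sum is zero. If the
  two shifts are $s$ and $s'$, these points have the colors $-(i+s)-(i+s')=i-s-s'$.
  So one more multiplication turns them into a block. It yields
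  $[u_k^0+u_l^0,w_k^1+w_l^1]\equiv t_{kl}+t_{lk}$.
\end{proof}

We speak of a \emph{half link} if nine multiplications are spent and of a
\emph{link} if ten are spent. In both cases, once $t_{kl}$ is known, so is
$[u,w]$ for all $u\in U_k$ and $w\in W_l$. We then say that $[U_k,W_l]$ is known.

In all the schemes below we take $w_k^0=f_{2k-1}$ and $w_k^1=f_{2k}$, so block $k$
is in charge of two columns of~$AB$.

\section{Formats with Five Rows}\label{sec:3}

For $m=5$ we use the following blocks. As always, $u_k^2=-u_k^0-u_k^1$.
\[
  \begin{array}{c|cccc}
    k & 1 & 2 & 3 & 4\\\hline
    u_k^0 & e_1 & e_3 & e_2+e_3 & e_4+e_5\\
    u_k^1 & e_2 & e_4 & e_5 & e_1\\
    \text{shift} & 0 & 1 & 2 & 0
  \end{array}
\]
They are chosen so that $u_{l-1}^1-u_{l+1}^0\in U_l$ for $l=2,3$. Hence
$[u_{l-1}^1,w_l^j]\equiv[u_{l+1}^0,w_l^j]$ for all~$j$. If block $l$ has at
least a half link to both of its neighbors, then \eqref{eq:link} with $j=0$ and
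$j=1$ gives
\begin{equation}\label{eq:free}
  t_{l-1,l}\equiv t_{l+1,l}\equiv0
\end{equation}
at no cost. Moreover $U_{l-1}+U_l+U_{l+1}=\set Z^5$, so $[\set Z^5,W_l]$ is known.

\paragraph{The format $(5,2,7)$}
Take blocks 1, 2, 3 and the links 1--2 and 2--3. This costs $21+20=41$.
By \eqref{eq:free}, we know $t_{12}$, $t_{32}$ and $[\set Z^5,W_2]$. The links then
give $t_{21}$ and $t_{23}$, so $[U_1+U_2,W_1]$ and $[U_2+U_3,W_3]$ are known.

Let $u=e_1+e_4+e_5$. Together with any one of
\[
  U_1+U_2=\langle e_1,e_2,e_3,e_4\rangle,\quad
  U_2+U_3=\langle e_2,e_3,e_4,e_5\rangle,\quad
  U_1+U_3=\langle e_1,e_2,e_3,e_5\rangle,
\]
this vector generates $\set Z^5$. Place $(u,f_7)$ with color~0, and join it with the
four points of blocks 1 and 3 that have a nonzero color. This yields $[u,f_7]$,
$[u,W_1]$, $[u,W_3]$ and $[U_1+U_3,f_7]$, which is all that was missing.
The total is $41+2+12=\mathbf{55}$.

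\paragraph{The format $(5,2,8)$}
Take all four blocks, the links 1--2 and 3--4, and the half link 2--3. This
costs $28+20+9=57$. By \eqref{eq:free}, we know $t_{12}$, $t_{43}$,
$[\set Z^5,W_2]$ and $[\set Z^5,W_3]$. The links then give $t_{21}$ and $t_{34}$, so
$[U_1+U_2,W_1]$ and $[U_3+U_4,W_4]$ are known.

Join $P_1^1$ with $P_4^2$, and $P_1^2$ with $P_4^0$. This yields
\[
  [u_4^2,w_1^1],\quad [u_4^0,w_1^2],\quad [u_1^1,w_4^2],\quad [u_1^2,w_4^0].
\]
Each of $u_4^2$ and $u_4^0$ generates $\set Z^5$ together with $U_1+U_2$, so
$[\set Z^5,W_1]$ is known. Each of $u_1^1$ and $u_1^2$ generates $\set Z^5$ together with
$U_3+U_4=\langle e_1,e_2+e_3,e_4,e_5\rangle$, so $[\set Z^5,W_4]$ is known.
The total is $57+6=\mathbf{63}$.

\section{Formats with Six or Seven Rows}\label{sec:4}

Now let $u_k^0=e_{2k-1}$ and $u_k^1=e_{2k}$ for $k=1,2,3$. For the first two
formats, give these three blocks the shifts $0,1,2$ and link each pair of them.
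This costs $21+30=51$. The upper left $6\times6$ part of $AB$ will be known as
soon as $t_{12}$, $t_{23}$ and $t_{31}$ are.

\paragraph{The format $(6,2,7)$}
For $(k,l)=(1,2),(2,3),(3,1)$, place $(u_k^0,f_7)$ with a color different from that
of $P_l^1$, and join these two points. This yields $t_{kl}$, $[u_k^0,f_7]$ and
$[u_l^1,f_7]$, so we get the three missing values and the whole seventh column.
The total is $51+3\cdot5=\mathbf{66}$.

\paragraph{The format $(7,2,7)$}
Place $(u_1^0,w_2^1)$ with a color different from that of $P_3^2$, and join these
two points. This yields $t_{12}$, $[u_1^0,w_3^2]\equiv-t_{13}$ and
$[u_3^2,w_2^1]\equiv-t_{32}$. So the $6\times6$ part is known after 56
multiplications.

Now place $(e_7,f_7)$ with color~0, and join it with the six points of blocks
1, 2, 3 that have a nonzero color. This yields the last row and the last column.
The total is $56+2+18=\mathbf{76}$.

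\paragraph{The format $(6,2,8)$}
Add a fourth block with $u_4^i=-u_1^i-u_2^i-u_3^i$. This time, use the shifts
$0,1,0,1$ and the links 1--2, 2--3, 3--4 and 4--1. This costs $28+40=68$. Any
three of the $U_k$ generate $\set Z^6$, so it suffices to make $t_{kl}$ known for
linked blocks $k$ and~$l$.

Join $P_1^0$ with $P_3^1$. This yields $[u_1^0,w_3^1]$ and $[u_3^1,w_1^0]$.
By $\sum_ku_k^i=0$ and \eqref{eq:link}, this means
\begin{equation}\label{eq:13}
  t_{23}+t_{43}\equiv0,\qquad t_{21}+t_{41}\equiv0.
\end{equation}
Compute $t_{23}$ and $t_{21}$ directly, with two multiplications each. Then
\eqref{eq:13} gives $t_{43}$ and $t_{41}$, and the links give the other four values.
The total is $68+3+4=\mathbf{75}$.

\section{Coefficient Domains in which Two is Invertible}\label{sec:5}

If we may divide by 2, the four direct multiplications in the last scheme can be
replaced by a join. From now on, known expressions may have coefficients in
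$\set Z[\frac12]$.

The points $(u_4^i,-w_4^i)$ also form a block, at no extra cost, because their
products are those of block~4 up to sign. Use this block for the link 4--1,
and leave the other three links as they are. Then \eqref{eq:link} remains true,
but the tenth multiplication of this link gives $t_{41}\equiv t_{14}$ in place of
$t_{41}\equiv-t_{14}$.

Join $P_1^0$ with $P_3^1$ as before to get \eqref{eq:13}. Also join $P_2^0$ with
$P_4^1$, which in the same way gives
\[
  t_{14}+t_{34}\equiv0,\qquad t_{12}+t_{32}\equiv0.
\]
Using the joins and the links in turn, we find
\[
  t_{12}\equiv-t_{32}\equiv t_{23}\equiv-t_{43}\equiv t_{34}\equiv-t_{14}
  \equiv-t_{41}\equiv t_{21}\equiv-t_{12}.
\]
Hence $2t_{12}$ is known, and therefore so are all eight values. The total is
$68+6=\mathbf{74}$. This completes the proof of the theorem.

\section{Summary of Results}

The table lists the bounds proved above, with the number of multiplications
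spent on blocks, on links and half links, and on the remaining steps. The columns
H/K and K/W contain the bounds of \cite{HK71} and \cite{KW25}.

\begin{center}
  \begin{tabular}{c|cc|ccc|c|c}
    format & H/K & K/W & blocks & links & rest & total & coefficients\\\hline
    $(2,5,7)$ & 56 & 55 & 21 & 20 & 14 & 55 & $\set Z$\\
    $(2,5,8)$ & 64 & 63 & 28 & 29 & 6 & 63 & $\set Z$\\
    $(2,6,7)$ & 67 & 66 & 21 & 30 & 15 & 66 & $\set Z$\\
    $(2,7,7)$ & 77 & 76 & 21 & 30 & 25 & 76 & $\set Z$\\
    $(2,6,8)$ & 76 & 75 & 28 & 40 & 7 & 75 & $\set Z$\\
    $(2,6,8)$ & 76 & 75 & 28 & 40 & 6 & \textbf{74} & $\set Z[\frac12]$
  \end{tabular}
\end{center}

Kauers and Wood found their schemes modulo~2 and then lifted them. For $(2,6,7)$
the lift has integer coefficients, and for the other four formats it has odd
denominators. The first five rows of the table hold over $\set Z$, so they cover
both the modular and the lifted statements. Later searches have removed the
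denominators for many formats \citep{Pe26}, and we claim no priority for
integrality. We have not seen the bound 74 in the literature.

The three colors come from a choice of three vectors with sum zero in the
two-dimensional inner space. We have not found a substitute for
Lemma~\ref{lem:link} in larger inner dimension that reaches any of the other
23 bounds. For those, the schemes published by Kauers and Wood remain the reference.

\end{document}
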